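# The Price of Re-Planning in Game-Theoretic Traffic Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the closed-loop efficiency of routing by repeated equilibrium computation. Equal populations of vehicles enter a road network without notice, and each must reach its destination within $T$ steps. At every step, the populations on the road compute an equilibrium of the remaining game and apply its first move. Latencies are shifted powers of degree $p$, evaluated at the expected loads. We compare the total travel time with the offline optimum, in the worst case over networks, demands and equilibrium selections. The ratio is $\Theta(\log^{2p}T)$ for Wardrop equilibria and, when $p=1$, for Nash equilibria. For Nash equilibria with $p\ge2$, it lies between two positive powers of $T$ if the uncontrolled traffic on every road reaches an explicit monotonicity threshold. Below the threshold it is doubly exponential in $T$. For quartic latencies the threshold is half a population. Finally, we give a re-planning rule with hysteresis margin $\gamma$ whose ratio is $O(\gamma^{-p})$ in all these cases, independently of $T$.

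**Index Terms**—Traffic control, receding-horizon games, competitive analysis, monotone operators

## I. Introduction

Route guidance systems revise their advice as new vehicles appear. A natural design recomputes an equilibrium of the routing game at every step and executes only its first move. Each computed equilibrium is within a constant factor of optimal for the demand known at that moment. The vehicles, however, drive a concatenation of first moves of different equilibria, and these guarantees do not cover that concatenation.

*Related work:* Benenati and Grammatico [1] model vehicle populations with randomized routes as players of an aggregative game. They show that the game is potential exactly for affine latencies, and monotone when there is enough uncontrolled traffic. For the potential case and a fixed set of vehicles, they prove that a receding-horizon implementation is asymptotically stable. They examine its travel time by simulation. Stability is also the focus of other work on receding-horizon games [2], [3]. For static splittable routing, uniqueness for low-degree latencies goes back to [4], and Harks [5] characterizes the cost classes that guarantee monotonicity and uniqueness.

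For a fixed polynomial degree, the static price of anarchy is bounded by a constant [6], [7]. The closest online results are those of Harks and Végh [8] and Harks, Heinz and Pfetsch [9], who obtain constant competitive ratios when routes are *never* revised. In speed scaling, re-optimizing after each arrival is also constant-competitive [10]. Graf and Harks [11] bound the inefficiency of adaptive routing in a queueing model, where drivers react to current queues and do not see the plans of others. To our knowledge, the efficiency of repeatedly recomputing an equilibrium of future plans has not been determined.

*Contributions:* We add online arrivals to the routing model of [1], with a deadline for each trip and no capacity constraints.

- In Section III we state the main result. The potential, monotone and non-monotone regimes have polylogarithmic, polynomial and doubly exponential worst-case inefficiency, respectively. In particular, the loss from re-planning is unbounded as $T$ grows, even for affine latencies.
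- In Section IV we derive the upper bounds by controlling the largest load that is ever *planned* on a road.
- In Section V we construct networks that attain each type of growth. In the first two regimes, their closed-loop trajectory is unique. In the third, the construction selects among equilibria.
- In Section VI we show that hysteresis removes the dependence on $T$.

All proofs are in the Appendix.

## II. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $x_+=\max(x,0)$. Scalar functions act on vectors componentwise. Time is integer-valued. The relation $f\lesssim g$ means $f=O(g)$. Implied constants depend only on the parameters $p$ and $z$ of Assumption 1. An operator $F$ is monotone if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$ in its domain.

## III. Receding-horizon routing with online arrivals

### A. Plans and costs

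An *instance* consists of a finite directed road network and finitely many agents. Agent $i$ is a population of unit mass with an origin, a destination and a release time $t_i$. As in [1], crossing a road takes one step, and the latency is the cost of that step.

A *slot* $r=(e,s)$ is road $e$ during the step from time $s$ to $s+1$. A *route* of agent $i$ is a walk of at most $T$ roads from its origin to its destination, started at time $t_i$. We assume that such a walk exists and that $T\ge2$.

The set $Y_i$ of *plans* is the convex hull of the slot-incidence vectors of these routes. Thus $y_{i,r}\in[0,1]$ is the probability that a vehicle of agent $i$ uses slot $r$. The load is $\sigma=\sum_i y_i$. We work with these expected loads throughout.

**Assumption 1.** For a fixed integer $p\ge1$ and a fixed real $z\ge0$, every road has latency
$$\ell_e(\sigma)=\tau_e+k_e(\sigma+\zeta_e)^p,\qquad \tau_e,k_e\ge0,\quad \zeta_e\ge z. \tag{1}$$

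Here $\zeta_e$ is the uncontrolled traffic, measured in populations. Each slot inherits the latency of its road. The total travel time and the offline optimum are
$$C(\sigma)=\langle\ell(\sigma),\sigma\rangle,\qquad \mathrm{OPT}=\min_{y_i\in Y_i\ \forall i}C\Big(\sum_i y_i\Big).$$
The game mapping is
$$F_{i,r}(y)=\ell_r(\sigma_r)+\theta\,y_{i,r}\,\ell_r'(\sigma_r).$$
In the *Nash model*, $\theta=1$, and $F_i$ is the gradient of the cost $\langle\ell(\sigma),y_i\rangle$, which is convex in $y_i$. In the *Wardrop model*, $\theta=0$, and each vehicle minimizes its own travel time.

### B. The closed loop

Let $y_i^t$ be the plan of agent $i$ at time $t$, including the part already driven. Set $y_i^t=0$ for $t<t_i$. The plans still available at time $t\ge t_i$ are
$$Y_i^t=\{w\in Y_i:\ w_{(e,s)}=y^{t-1}_{i,(e,s)}\text{ for all }e\text{ and all }s<t\}.$$

**Definition 1.** A *closed-loop trajectory* is a sequence $(y^t)$ such that, whenever $t\ge t_i$, we have $y_i^t\in Y_i^t$ and
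$$\langle F_i(y^t),w-y_i^t\rangle\ge0\qquad\text{for all }w\in Y_i^t. \tag{2}$$

Trajectories exist, because a variational inequality with a continuous mapping on a nonempty compact convex set has a solution [12, Cor. 2.2.5]. Every trajectory is eventually constant. Its final value $y^\infty$, with load $\sigma^\infty$, is what the vehicles actually drive.

**Definition 2.** The *price of re-planning* is the least $R$ such that $C(\sigma^\infty)\le R\cdot\mathrm{OPT}$ for all instances satisfying Assumption 1 and all their trajectories. We denote it by $R_{\rm N}(T)$ in the Nash model and by $R_{\rm W}(T)$ in the Wardrop model.

Neither the size of the network, the number of agents nor the total duration is restricted.

### C. Main result

Define
$$z_p=\max_{q\in\{1,2,\dots\}}\Big(\tfrac{p-1}{2}\sqrt q-q\Big).$$

**Theorem 1.** Under Assumption 1, the following hold as $T\to\infty$.

1. $R_{\rm W}(T)=\Theta(\log^{2p}T)$. If $p=1$, then also $R_{\rm N}(T)=\Theta(\log^2T)$.
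2. If $p\ge2$ and $z\ge z_p$, then $T^{\delta}\lesssim R_{\rm N}(T)\lesssim T^{p+2}$ for some $\delta=\delta(p,z)>0$.
3. If $z<z_p$, then $\log\log R_{\rm N}(T)=\Theta(T)$.

**Remark 1.** We have $z_p\le0$ for $p\le3$, so the third case needs $p\ge4$. For the standard quartic latency, $z_4=1/2$. This is the amount of uncontrolled traffic that [1, Lemma 4] shows to be sufficient for monotonicity. By Theorem 1, it is also the exact boundary between polynomial and doubly exponential inefficiency.

**Remark 2.** The first case does not depend on selfishness. Let all $\zeta_e=0$, and let a central controller minimize $C$ over the available plans at each step. Its optimality conditions are those of the Wardrop model with each $k_e$ multiplied by $p+1$. This changes $C$ by a factor of at most $p+1$, and our lower-bound instances have $\zeta_e=z$. Centralized re-optimization therefore also has ratio $\Theta(\log^{2p}T)$.

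## IV. Upper bounds

An arriving agent reacts to planned congestion, which may later be cancelled. To measure this effect, let $\hat\sigma_r=\max_t\sigma_r^t$ be the peak planned load, and define
$$E=\sum_r\hat\sigma_r^2\,\ell_r'(\hat\sigma_r),\qquad A_t=\sum_{i:\,t_i=t}\langle F_i(y^t),y_i^t\rangle,\qquad A=\sum_tA_t.$$
Thus $E$ measures peak congestion, and $A$ is the total marginal cost that agents face on entry.

**Lemma 1.** Suppose that (2) holds for each agent at its release time. If $E\le\kappa A$ with $\kappa\ge1$, then $A\lesssim\kappa^p\,\mathrm{OPT}$.

It remains to compare $E$ and $C(\sigma^\infty)$ with $A$. In a potential game we use the dyadic argument of the Rademacher–Menshov maximal inequality [13].

**Proposition 1.** If $\theta=0$ or $p=1$, then $C(\sigma^\infty)\lesssim(\log T)^{2p}\,\mathrm{OPT}$.

Without a potential, monotonicity still controls the changes between consecutive plans.

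**Proposition 2.** If $\theta=1$, $p\ge2$ and $z\ge z_p$, then $C(\sigma^\infty)\lesssim T^{p+2}\,\mathrm{OPT}$.

The last bound uses only the equilibrium conditions and the bounded duration of each trip.

**Proposition 3.** For all $p$ and $z$, $R_{\rm N}(T)\le\big((p+1)^4\,T^{3p+1}\big)^{(p+1)^T}$.

## V. Lower bounds

### A. From schemes to road networks

We first describe the examples in a simpler language.

A *scheme* has finitely many *links*, with latencies (1) and $\zeta=z$, and finitely many *groups*. Group $j$ has a rational mass $m_j>0$, a release time $t_j$ and finitely many *options*. An option $o$ of group $j$ has:

- an expiry time $\bar t_o\ge t_j$;
- a fixed charge $c_o\ge0$;
- a vector $u_o$ of link loads, each a nonnegative integer multiple of $m_j$;
- a multiplicity $K_o$, equal to $1$ (a *thick* option) or to $K$ (a *thin* option).

Here $K$ is a common multiple of the denominators of the masses. Thick options are allowed only for groups of integer mass. Options are thin unless stated otherwise.

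A *state* assigns fractions $x_o\ge0$ to the options, summing to one in each released group. Its load is $\sigma=\sum_ox_ou_o$, and its cost is $\sum_ox_oc_o+C(\sigma)$. The *price* of option $o$ is
$$P_o=c_o+\sum_ru_{o,r}\Big(\ell_r(\sigma_r)+\frac{\theta x_o}{K_o}\ell_r'(\sigma_r)\Big). \tag{3}$$
A *run* is a sequence of states with two properties at each time $t$. The fractions of options with $\bar t_o<t$ do not change. Among its other options, each released group uses only those of minimum price.

Let $U$ be a common multiple of the denominators of the masses that is at least every $u_{o,r}/m_j$. The scheme *fits in horizon $T$* if each link $r$ can be given a window $[s_r,s_r+2U]$ such that the following holds. For each option $o$ of each group $j$, we have $\bar t_o<t_j+T$, and the windows of the links loaded by $o$ are disjoint and lie in $(\bar t_o,t_j+T)$. This condition does not involve $K$.

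**Lemma 2.** If a scheme fits in horizon $T$, there are an instance with horizon $T$ and all $\zeta_e=z$, and a number $L>0$, with the following properties. Every run gives a trajectory whose total travel time is $L$ times the final cost of the run. Moreover, $\mathrm{OPT}$ is at most $L$ times the cost of any state of all the groups.

### B. Pilots and cells

In the calculations below we omit the terms of order $1/K$ in (3). They are restored at the end of Appendix B.

A *script* is a sequence $u^0,\dots,u^n$ of load vectors. Suppose that one group imposes the load $u$ on certain links. Let $G(u)$ be the latencies of these links after the other groups have responded, and define
$$Q(s,t)=\sum_{j=s+1}^t\langle G(u^j)-G(u^s),\,u^j-u^{j-1}\rangle .$$

A *pilot* with slope $\beta$ is a group released at time $0$ with options $0,\dots,n$. Option $t$ has load $u^t$, expiry $\min(t+1,n)$ and charge
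$$c_t=c_0+\beta t-Q(0,t)-\langle G(u^0),u^t-u^0\rangle. \tag{4}$$
Equivalently, $c_t-c_{t-1}=\beta-\langle G(u^t),u^t-u^{t-1}\rangle$.

The pilot *follows its script* if it uses only option $s$ at each time $s\le n$. Its unexpired alternatives are then $s-1$ and all $t>s$. The prices $P_s(t)=c_t+\langle G(u^s),u^t\rangle$ satisfy
$$P_s(s-1)-P_s(s)=-\beta,\qquad P_s(t)-P_s(s)=\beta(t-s)-Q(s,t)\quad(t>s). \tag{5}$$

New arrivals can push a pilot along its script at constant cost per step.

**Lemma 3.** Suppose that $Q(s,t)\le a(t-s)$ for all $s<t$, where $a>0$. Let $\beta=3a$, and let $c_0$ make all charges nonnegative. One can add $n+1$ *switch links* and $n$ unit-mass groups, called *triggers*, so that the pilot follows its script with strict preferences. Trigger $t$ is released at time $t$ and pays a price $b>0$. Both $b$ and the largest possible cost of a switch link depend only on $a,p,z$.

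The effects specific to the Nash model come from one gadget. A *cell* consists of two links and a group of integer mass $q$ with two uncharged options. The thick option puts load $q$ on link 1, and the thin option puts load $q$ on link 2.

With outside loads $u=(u_1,u_2)$ and fraction $y$ on the thick option, the link loads are $\sigma_1=u_1+qy$ and $\sigma_2=u_2+q(1-y)$. An interior response of the group satisfies
$$\ell_1(\sigma_1)+y\,\ell_1'(\sigma_1)=\ell_2(\sigma_2), \tag{6}$$
and then $G(u)=(\ell_1(\sigma_1),\ell_2(\sigma_2))$.

**Lemma 4.** Let $\theta=1$ and $p\ge2$. In each of the following cases there is a cell whose response is interior and smooth on an open set of positive outside loads, and which has the stated property on that set.

1. For every $z$, some smooth closed curve satisfies $\oint\langle G(u),du\rangle<0$.
2. If $z<z_p$, some rational $u,u'$ satisfy $\langle G(u')-G(u),u'-u\rangle<0$.

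### C. The three constructions

In the first construction, a pilot moves a logarithmic peak of planned congestion along a row of links. Each trigger finds the peak on its cheap option and takes an expensive detour. The detour then pushes the peak onto the cheap option of the next trigger. The profile is borrowed from the classical example for the sharpness of the Rademacher–Menshov inequality [13].

**Proposition 4.** For all $p$ and $z$, both $R_{\rm W}(T)$ and $R_{\rm N}(T)$ are $\Omega(\log^{2p}T)$.

In the second construction, the pilot drives cells around the curve of Lemma 4 with periods $1,2,4,\dots$. The circulation of the fast cells pays for moving slower cells of greater weight. The superposition resembles Young's lacunary examples for area integrals [14].

**Proposition 5.** If $p\ge2$, then $R_{\rm N}(T)\gtrsim T^\delta$ for some $\delta=\delta(p,z)>0$.

In the third construction, a non-monotone cell lets a pilot create congestion without any triggers. One generation of pilots uses this congestion to drive the next generation off a sequence of cheap options. Local non-monotonicity is used as an amplifier, for a different purpose, in [15].

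**Proposition 6.** If $z<z_p$, then $R_{\rm N}(T)\ge2^{2^{\delta T}}$ for some $\delta=\delta(p,z)>0$ and all large $T$.

Propositions 1–6 together give Theorem 1.

**Remark 3.** The instances used for cases 1 and 2 of Theorem 1 have a unique trajectory, as shown in Appendix B. In all three constructions the network is acyclic and every route has exactly $T$ roads. A small constant can therefore be added to every $\tau_e$ without changing the trajectories.

## VI. Re-planning with hysteresis

The lower bounds exploit the freedom to abandon a plan for an arbitrarily small gain. We now restrict that freedom. Fix $\gamma\in(0,1]$. An agent values the slots it adds at their marginal cost, and the slots it gives up at $1-\gamma$ times their latency.

**Algorithm 1** (routing with hysteresis). At each time $t$:

1. Find $y^t$ such that, for each released agent $i$, the plan $y_i^t$ minimizes over $w\in Y_i^t$ the function
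$$\langle F_i(y^t),(w-y_i^{t-1})_+\rangle-(1-\gamma)\langle\ell(\sigma^t),(y_i^{t-1}-w)_+\rangle. \tag{7}$$
2. Execute the slots of step $t$.

For a newly released agent, $y_i^{t-1}=0$, and step 1 reduces to (2).

**Theorem 2.** Under Assumption 1, in both models and for every $z\ge0$, step 1 always has a solution. Every sequence generated by Algorithm 1 satisfies
$$C(\sigma^\infty)\lesssim\gamma^{-p}\,\mathrm{OPT}.$$

**Remark 4.** In the Wardrop model, the subgradient condition for (7) says that $y_i^t$ minimizes $\langle\pi,\cdot\rangle$ over $Y_i^t$ for some $\pi$ with $(1-\gamma)\ell(\sigma^t)\le\pi\le\ell(\sigma^t)$. The remaining travel time of each agent is thus always within a factor $1/(1-\gamma)$ of the best available at the current latencies.

## VII. Conclusion

Under online arrivals, recomputing an equilibrium at every step forfeits the constant efficiency guarantee of a single equilibrium. The worst-case loss is polylogarithmic in the trip duration for potential games, polynomial for nonlinear Nash games at or above the monotonicity threshold, and doubly exponential below it. A fixed hysteresis margin restores a constant guarantee.

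The examples use very large networks and do not predict typical behavior. We have not determined the exact exponent in the monotone regime. It also remains open whether a suitable selection among exact equilibria avoids the doubly exponential loss.

## Appendix

Each latency is a polynomial of degree at most $p$ with nonnegative coefficients. Hence, for $\sigma\ge0$ and $\lambda\ge1$,
$$\ell(\sigma)-\ell(0)\le\sigma\ell'(\sigma)\le p\,\ell(\sigma),\qquad \ell(\lambda\sigma)\le\lambda^p\ell(\sigma),\qquad \sigma\ell(\sigma)\le(p+1)\int_0^\sigma\ell. \tag{8}$$
In particular, $\ell(\sigma)\le F_i(y)\le(p+1)\ell(\sigma)$ and $E\le p\,C(\hat\sigma)$. We fix optimal plans $y_i^{\rm opt}$, with load $\sigma^{\rm opt}$.

### A. Proofs of Section IV

*Proof of Lemma 1:* For every $w\ge0$ and $\eta\in(0,1]$,
$$\langle\ell(\hat\sigma),w\rangle\le\eta E+\eta^{-p}C(w). \tag{9}$$
Indeed, if $w_r\le\eta\hat\sigma_r$, then (8) gives $w_r\ell_r(\hat\sigma_r)\le w_r\ell_r(0)+\eta\hat\sigma_r^2\ell_r'(\hat\sigma_r)$. Otherwise it gives $\ell_r(\hat\sigma_r)\le\eta^{-p}\ell_r(w_r)$.

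Testing (2) at time $t_i$ with $y_i^{\rm opt}$ yields
$$A\le(p+1)\langle\ell(\hat\sigma),\sigma^{\rm opt}\rangle\le(p+1)\big(\eta\kappa A+\eta^{-p}\,\mathrm{OPT}\big).$$
Take $\eta=1/(2(p+1)\kappa)$. ∎

We record two inequalities that hold along every trajectory:
$$\langle F(y^t),y^t-y^{t-1}\rangle\le A_t,\qquad \langle F(y^s),y^t-y^s\rangle\ge0\quad(s<t). \tag{10}$$
The first holds because $y_i^{t-1}\in Y_i^t$ when $t_i<t$. The second holds because $y_i^t\in Y_i^s$ when $t_i\le s$, while agents released after $s$ contribute nonnegative terms.

We also use *locality*: the flows on a slot $(e,s)$ vanish for $t\le s-T$ and are constant for $t\ge s$.

Finally, put $\psi_r(\sigma)=\sigma\sqrt{\ell_r'(\sigma)}$. Then
$$E=\|\psi(\hat\sigma)\|^2,\qquad 0\le\psi_r'(\sigma)\le\tfrac{p+1}{2}\sqrt{\ell_r'(\sigma)}. \tag{11}$$

*Proof of Proposition 1:* Here $F$ is the gradient of the usual convex potential
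$$\Phi(y)=\sum_r\Big(\int_0^{\sigma_r}\ell_r+\frac{\theta k_r}{2}\sum_iy_{i,r}^2\Big).$$
Convexity and (10) give $\Phi(y^t)-\Phi(y^{t-1})\le A_t$. Thus $\Phi(y^\infty)\le A$, and $C(\sigma^\infty)\le(p+1)A$ by (8).

Let $x,x'\ge0$ and $m=\max(x,x')$. On the half of the segment between $x$ and $x'$ that is nearer to $m$, we have $\ell'\ge2^{1-p}\ell'(m)$. Hence, by (11),
$$\int_x^{x'}(\ell(v)-\ell(x))\,dv\ \ge\ 2^{-p-2}\ell'(m)(x'-x)^2\ \gtrsim\ (\psi(x')-\psi(x))^2 .$$
The second inequality in (10) now gives, for $s<t$,
$$\|\psi(\sigma^t)-\psi(\sigma^s)\|^2\lesssim\Phi(y^t)-\Phi(y^s)-\langle F(y^s),y^t-y^s\rangle\le\Phi(y^t)-\Phi(y^s). \tag{12}$$

Let $\mathcal D$ be the set of intervals $[m2^j,(m+1)2^j]$ with $m\in\mathbb Z$ and $0\le j\le\log_2T$. Write $\Delta_I\psi_r$ for the increment of $\psi_r(\sigma_r^t)$ over $I$.

By locality, $\psi_r(\sigma_r^t)$ goes from zero to its maximum over an interval of length at most $T$. That interval is a union of non-overlapping members of $\mathcal D$, at most two of each length. By Cauchy–Schwarz,
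$$\psi_r(\hat\sigma_r)^2\le2(1+\log_2T)\sum_{I\in\mathcal D}(\Delta_I\psi_r)^2.$$
Sum over $r$ and apply (12). The intervals of each length telescope to $\Phi(y^\infty)\le A$, so $E\lesssim(\log T)^2A$. Lemma 1 completes the proof. ∎

*Proof of Proposition 2:* Fix a slot with $k_r>0$ and drop its index, so that $y$ is the vector of the agents' flows on it. The function $(p-1)\|y\|-2(\sigma+\zeta)$ is convex. Since $\zeta\ge\max(z_p,0)$, it is nonpositive at the vertices of the unit cube, and hence on the whole cube. Thus, where $\sigma>0$, the vector $h=(p-1)y/(\sigma+\zeta)$ satisfies $\|h\|\le2$.

Interpolate the plans linearly in time. The Jacobian of this slot's block of $F$ is $\ell'(\sigma)(I+\mathbf 1\mathbf 1^\top+h\mathbf 1^\top)$. Its quadratic form at $\dot y$ is
$$g=\ell'(\sigma)\Big(\|\dot y+\tfrac12\dot\sigma h\|^2+\big(1-\tfrac14\|h\|^2\big)\dot\sigma^2\Big)\ge0. \tag{13}$$
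Where $\sigma=0$, the same formula holds with $h=0$.

Let $\varphi=\sqrt{\ell'(\sigma)}\,\|y\|$. The derivative of $\sqrt{\ell'(\sigma)}\,y$ is $\sqrt{\ell'(\sigma)}\,(\dot y+\frac12\dot\sigma h)$, so $|\dot\varphi|\le\sqrt g$ almost everywhere. Where $\psi>(p-1)\varphi$, we have $\|h\|<1$, and then (11) and (13) give $|\dot\psi|\lesssim\sqrt g$.

The Lipschitz function $\max(\psi,(p-1)\varphi)$ therefore has derivative $O(\sqrt g)$ almost everywhere. By locality and Cauchy–Schwarz, $\psi(\hat\sigma)^2\lesssim T\int g$. Summing over slots and using both parts of (10),
$$E\lesssim T\sum_t\langle F(y^t)-F(y^{t-1}),y^t-y^{t-1}\rangle\le TA.$$
By Lemma 1, $A\lesssim T^p\,\mathrm{OPT}$.

Now write $F_{i,r}=\ell_r(0)+\widetilde F_{i,r}$. By (8), $0\le\widetilde F_{i,r}(y^t)\le2\hat\sigma_r\ell_r'(\hat\sigma_r)$. The first part of (10) reads
$$\langle\ell(0),\sigma^t-\sigma^{t-1}\rangle\le A_t+\langle\widetilde F(y^t),y^{t-1}-y^t\rangle.$$
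Slot $r$ contributes to the last term at most $T$ times, and at most $2\hat\sigma_r^2\ell_r'(\hat\sigma_r)$ each time. Hence $\langle\ell(0),\sigma^\infty\rangle\le A+2TE$, and
$$C(\sigma^\infty)\le A+(2T+1)E\lesssim T^2A\lesssim T^{p+2}\,\mathrm{OPT}.\qquad∎$$

*Proof of Proposition 3:* We may assume that $\hat C=C(\hat\sigma)>0$. By convexity and (8), on each slot the cost of a sum of at most $T$ loads is at most $T^p$ times the sum of their costs.

For $0\le a<T$, let $w^a=\sum_iy_i^{t_i+a}$, and let $w^{-1}=\sigma^{\rm opt}$. Every nonzero plan of agent $i$ occurs in one of these sums, so $\hat\sigma\le\sum_{a=0}^{T-1}w^a$. Consequently,
$$C(w^a)\ge T^{-p-1}\hat C\quad\text{for some }a\ge0. \tag{14}$$

Split $w^a$ according to release time. Each slot is used by at most $T$ of the parts, and the part released at time $t$ is at most $\sigma^{t+a}$. Test (2) with the previous plan, or with $y_i^{\rm opt}$ if $a=0$. This gives
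$$C(w^a)\le T^p\sum_i\langle F_i(y^{t_i+a}),y_i^{t_i+a}\rangle\le(p+1)T^p\langle\ell(\hat\sigma),w^{a-1}\rangle.$$

Put $\rho_a=\min(1,C(w^a)/\hat C)$ and $\Lambda=(p+1)^2T^p$. We claim that $\rho_a\le\Lambda\rho_{a-1}^{1/(p+1)}$. This is trivial if $\rho_{a-1}=1$. Otherwise it follows from (9) and $E\le p\hat C$, with $\eta=\rho_{a-1}^{1/(p+1)}$, or with $\eta\to0$ if $\rho_{a-1}=0$.

Iterating gives $\rho_a\le\Lambda^2\rho_{-1}^{(p+1)^{-T}}$ for all $a<T$. By (14),
$$\mathrm{OPT}/\hat C\ge\rho_{-1}\ge(\Lambda^2T^{p+1})^{-(p+1)^T}.$$
Since $C(\sigma^\infty)\le\hat C$, the claim follows. ∎

### B. Proofs of Section V

*Proof of Lemma 2:* We first build an undirected incidence graph with three kinds of vertices.

- Each link $r$ has *road vertices* $(r,a)$, for $a=0,\dots,U-1$.
- Each group $j$ has $m_jU$ *agent vertices*.
- Each agent vertex is joined to $K_o$ *route vertices* of its own, for each option $o$ of its group.

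Split the $m_jUK_o$ route vertices of option $o$ into $U$ equal classes. Join those of class $a$ to the road vertices $(r,a+1),\dots,(r,a+u_{o,r}/m_j)$, with indices modulo $U$. Each road vertex of link $r$ then has exactly $K_ou_{o,r}$ neighbors belonging to option $o$.

Next, replace this graph by a finite cover of girth greater than $2T+2$, using the standard voltage construction. Free groups are residually finite [16]. Hence the free group on the edges has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $2T+2$ is trivial. Orient the edges, and join $(v,g)$ to $(v',ge)$ for each edge $e=(v,v')$ and each $g\in\Gamma$. A short cycle in this graph would give a short trivial reduced word. The cover preserves all neighbor counts.

We now build a layered network in which every road goes from some layer $s$ to layer $s+1$.

- A road vertex above $(r,a)$ becomes a road with its own endpoints and latency $\ell_r$, leaving layer $s_r+2a$.
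- An agent vertex of group $j$ becomes an agent released at $t_j$, with its own origin in layer $t_j$ and its own destination in layer $t_j+T$. A private path, its *spine*, runs from the origin to the layer of its last expiry.
- A route vertex of option $o$ becomes a path that leaves the spine in layer $\bar t_o$, visits the adjacent roads in order of layers, and ends at the destination. Its connecting pieces are private.

The window condition makes this possible. Private roads have zero latency, except that the first road off the spine has constant latency $c_o/m_j$.

An agent has no routes other than these. Any other route would change between the constructed paths at $m$ distinct roads, with $1\le m\le T$. This would give a closed walk of length $2m+2$ without immediate reversals in the cover, contradicting its girth. For the same reason, two routes of one agent share no road outside the spine.

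A plan is thus a distribution on these routes. At time $t$, exactly the fractions of the routes with $\bar t_o<t$ are fixed by the past.

Given a state, put fraction $x_o/K_o$ on each route of option $o$. Every road above link $r$ then has load $\sigma_r$, and each route of option $o$ has marginal cost $P_o/m_j$. Runs therefore satisfy (2). The total travel time is $L=U|\Gamma|$ times the cost of the state. ∎

*Proof of Lemma 3:* Add switch links $0,\dots,n$ with latency $k(\sigma+z)^p$, where $k((1+z)^p-z^p)=a$. Option $t$ of the pilot puts load $1$ on switch link $t$. Trigger $t$ has an option expiring at time $t$ that puts load $5$ on switch link $t-1$. Set $b=5k(5+z)^p$.

Suppose that the pilot uses option $s$ at time $s$. Switch links $s-1$, $s$ and $t>s$ then carry loads $5$, $1$ and $0$. Their latencies exceed $kz^p$ by at least $5a$ (by convexity), by $a$, and by $0$, respectively.

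By (5), option $s-1$ is more expensive than option $s$ by at least $-3a+4a=a$. Each option $t>s$ is more expensive by at least $2a(t-s)-a\ge a$. Finally, no switch link ever carries a load above $6$. ∎

*Proof of Lemma 4:* Take $\ell_1=\tau+(\sigma+z)^p$ and $\ell_2=k(\sigma+z)^p$. Fix a base point with $0<y<1$, $\sigma_1>qy$ and $\sigma_2=q+1$. For every large $k$, there is $\tau\ge0$ for which (6) holds at this point. The corresponding outside loads are positive.

For fixed $u$, the left side of (6) minus the right side has positive derivative in $y$. Hence the response is smooth near the base point. Conversely, (6) determines $\sigma_2$, and so $u$, smoothly from $(y,\sigma_1)$. We can therefore use $(y,\sigma_1)$ as local coordinates.

Since $du=(d\sigma_1-q\,dy,\ d\sigma_2+q\,dy)$, equation (6) gives
$$\langle G,du\rangle=\ell_1\,d\sigma_1+\ell_2\,d\sigma_2+qy\,\ell_1'(\sigma_1)\,dy.$$
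The exterior derivative of this form is $qy\,\ell_1''\,d\sigma_1\wedge dy\ne0$. By Green's theorem, a small circle with the appropriate orientation proves part 1.

For part 2, let $f=\ell_1+y\ell_1'$. As a quadratic form,
$$\langle dG,du\rangle=\ell_1'\Big(d\sigma_1^2+\frac{q(p-1)y}{\sigma_1+z}\,d\sigma_1\,dy+q\,dy^2\Big)+\frac{(df)^2}{\ell_2'}.$$
Since $z<z_p$, we can choose $q$ with $(p-1)\sqrt q>2(q+z)$. If the base point has $y$ close to $1$ and $\sigma_1$ close to $q$, the form in parentheses has positive discriminant. It is therefore negative in some direction.

The differential $df$ does not depend on $k$ or $\tau$, so the last term tends to zero as $k\to\infty$. For large $k$ we obtain nearby points $u,u'$ with $\langle G(u')-G(u),u'-u\rangle<0$. By continuity they can be taken rational. ∎

*Proof of Proposition 4:* Let $n$ be large. For $1\le j\le n$ and $0\le t\le n$, put
$$v_j^t=\Big(\ln\frac{j}{2(1+|j-t|)}\Big)_+,\qquad w_j^t=(v_j^t)^{2/(p+1)}.$$
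Note that $v^0=0$. For $s<t$, let $d_j=\min(|j-s|,|j-t|)$. Then $|v_j^t-v_j^s|\le\ln(1+\frac{t-s}{1+d_j})$, and each value of $d_j$ occurs at most four times. Hence
$$\|v^t-v^s\|^2\le4(t-s)\int_0^\infty\ln^2(1+1/x)\,dx\lesssim t-s. \tag{15}$$

*The script.* Let $\Lambda=n^2$, and take $n$ links with latency $\Lambda^{-p-1}(\sigma+z)^p$. The pilot has unit mass and script $u^t=\lceil\Lambda w^t\rceil$. No other group will use these links during the run, so $G=\ell$. Uniformly in $s$ and $t$,
$$\langle G(u^s),u^t\rangle=\langle(w^s)^p,w^t\rangle+O(n^{-1}\ln^2n). \tag{16}$$

Convexity of $x^{p+1}/(p+1)$ gives
$$\sum_{j=s+1}^t\langle(w^{j-1})^p,w^j-w^{j-1}\rangle\le\langle(w^t)^p,w^t-w^s\rangle.$$
The arithmetic-geometric mean inequality gives
$$(x^p-y^p)(x-y)\le\big(x^{(p+1)/2}-y^{(p+1)/2}\big)^2\qquad(x,y\ge0).$$
Combining these facts with (15) and (16),
$$Q(s,t)\le\sum_{j=s+1}^t\|v^j-v^{j-1}\|^2+\|v^t-v^s\|^2+O(t-s)\le a(t-s)$$
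for a constant $a$. Since $u^0=0$, equations (4) and (16) show that a constant $c_0$ makes all charges nonnegative. Apply Lemma 3.

*The cheap options.* Put $H=\frac12\ln n$. Give each trigger $t\ge2\sqrt n$ a second uncharged option, expiring at time $t$, that puts load
$$\omega=\big\lceil2b\Lambda H^{-2p/(p+1)}\big\rceil$$
on link $t$. Since $v_t^t\ge H$, its price at time $t$ is at least $2b$. The trigger therefore rejects it, the run is unchanged, and the final cost is at least $nb$.

*Comparison.* Put the pilot on option $0$, and put each trigger on its second option if it has one. The pilot and the early triggers cost $O(\sqrt n)$. Each remaining trigger is alone on its link and costs $\Lambda^{-p-1}\omega(\omega+z)^p\lesssim H^{-2p}$. The ratio of the two costs is thus $\Omega(H^{2p})$.

There are $2n+1$ links, and we can take $U\lesssim n^2\ln n$. With disjoint windows after time $n$, the scheme fits in every horizon $T\ge n^4$. Take $n=\lfloor T^{1/4}\rfloor$ and apply Lemma 2. ∎

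*Proof of Proposition 5:* Let $\omega$ be the curve of Lemma 4, part 1, parametrized with period $1$, and let $-\alpha<0$ be its circulation. By smoothness and periodicity, there is a constant $\kappa$ such that, for all $\phi$ and all $v\ge0$,
$$\int_\phi^{\phi+v}\langle G(\omega(x))-G(\omega(\phi)),\omega'(x)\rangle\,dx\le\min(\kappa v^2,\ \kappa-\alpha v). \tag{17}$$
Fix $g\in(1,3/2]$ with $\alpha/(g-1)\ge8\kappa+1$. Let $J$ be large and put $n=4^J$.

*The script.* Take cells $j=0,\dots,J$, released at time $0$, with options expiring at time $n$. Multiply the latencies of cell $j$ by $(2g)^j$. The pilot has mass $1/n$. Its load on cell $j$ at step $t$ is $\omega(t/2^j)$, rounded to multiples of $1/n$.

Let $h=t-s$. The contribution of cell $j$ to $Q(s,t)$ is $(2g)^j$ times the sum of three terms:

- the integral (17), with $v=h2^{-j}$;
- a discretization error $O(h4^{-j})$;
- a rounding error $O(h/n)$.

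Since $2g\le3$, the weighted errors sum to $O(h)$.

Put $m=\min(J,\lfloor\log_2h\rfloor)$. Use the second bound in (17) for $j\le m$ and the first for $j>m$. We have
$$\sum_{j\le m}(2g)^j\le2hg^m,\qquad \sum_{m<j\le J}h^2(g/2)^j\le6hg^m,\qquad \alpha\sum_{j\le m}g^j\ge(8\kappa+1)(g^m-1).$$
It follows that, for a constant $a>0$,
$$Q(s,t)\le(a-g^m)\,h. \tag{18}$$

*Comparison.* Choose $c_0=O(3^J)$ larger than every $|\langle G(u^0),u^t-u^0\rangle|$. By (4) and (18), all charges are nonnegative for $\beta=3a$, and $c_n\ge ng^J$. Lemma 3 gives a run that ends on option $n$, so its final cost is at least $ng^J$.

With the pilot on option $0$ instead, the total cost is $O(3^J+n)=O(n)$. The ratio is therefore $\Omega(g^J)$.

There are $O(n)$ links, and we can take $U=O(n)$. Hence the scheme fits in every horizon $T\ge n^3$. Take $J=\lfloor\log_{64}T\rfloor$ and apply Lemma 2, with $\delta=\log_{64}g$. ∎

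*Proof of Proposition 6:* Here $p\ge4$. Take the cell of Lemma 4, part 2, and scale its latencies so that $\langle G(u')-G(u),u'-u\rangle=-10$. Fix an integer $W_0\ge2$ with
$$\Big(1+\frac{q+z}{W_0}\Big)^p\le2,\qquad W_0^{p-2}>(q+z)^p. \tag{19}$$
The integer $M$ is chosen at the end of Step 1.

*Step 1: Engines.* An *engine* consists of a cell and a pilot with options $0,\dots,M$. The script alternates between $u$ and $u'$ on the cell, starting at $u$. Option $t$ also puts load $t/M$ on an *output link*. The pilot has mass $1/B$, where $B$ is a common multiple of $M$ and the denominators of $u,u'$.

Define the charges by (4) with $\beta=-2$, using the nominal value $M(t/M)^p$ for the output latency at step $t$. The cell contributes $-10\lceil(t-s)/2\rceil$ to $Q(s,t)$, and the output link contributes at most $t-s$. Thus $Q(s,t)\le-4(t-s)$.

All charges are then nonnegative for $c_0=|\langle G(u),u'-u\rangle|$. By (5), the nominal prices satisfy
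$$P_s(t)-P_s(s)\ge2|t-s|\qquad(t\ge s-1). \tag{20}$$

An engine of *scale* $\lambda$ has its cell latencies and charges multiplied by $\lambda$. A *batch* consists of $W\ge W_0$ synchronized engines of scale $\lambda$. They share one output link, with latency $\lambda MW^{-p}(\sigma+z)^p$.

Suppose that all the pilots of a batch use option $s$, and that other groups put a load $\varepsilon\in[0,q]$ on the output link. Its latency is then
$$\lambda M\Big(\frac sM+\frac{z+\varepsilon}{W}\Big)^p. \tag{21}$$
By (19), this differs from the scaled nominal value by at most $\lambda M$. The difference changes $P_s(t)-P_s(s)$ by at most $\lambda|t-s|$. By (20), following the script is thus strictly preferred among the script options, whatever $\varepsilon$ is.

At step $0$, the options used by the two groups of an engine have prices below $\lambda H$, for a constant $H$ independent of $M$. We now fix $M\ge4HW_0^2$.

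*Step 2: A tree of batches.* Let $n\ge1$ and $D=2^n$. At depth $0$, take one batch of $W_0$ engines of scale $1/W_0$. Engines at depth $D$ are released when their scripts start.

Consider an engine at a smaller depth, with scale $\lambda$. Write its script interval as $[t_0+nM,\ t_0+(n+1)M]$, and release it at time $t_0$. The options of its cell expire at the end of the script. For $1\le j\le n$, put
$$W_j=W_0^{2^{n-j}},\qquad \mu_j=\lambda HW_0^2/W_j^2.$$

Give each of the engine's two groups $n$ additional uncharged *waiting options*. Waiting option $j$ expires at time $t_0+jM$. It puts load $q$ on the output link of its own new batch, at the next depth. That batch has $W_j$ engines of scale $\mu_j/M$, and script interval $[t_0+(j-1)M,\ t_0+jM]$.

The engines created in this way have total scale
$$2\sum_jW_j\mu_j/M\le2\lambda HW_0^2/M\le\lambda/2.$$
Hence the total scale at depth $d$ is at most $2^{-d}$.

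*Step 3: A run.* At each time, let the engines within their script intervals follow their scripts. Engines whose scripts have ended are frozen. The remaining released groups, which we call *waiting*, play an equilibrium among themselves given these choices. One exists by [12, Cor. 2.2.5].

Only an engine's own groups use its cell. At most one outside group uses the output link of a batch, with load at most $q$. Step 1 therefore applies to every running batch.

It remains to check that each waiting option is rejected when it expires. At time $t_0+jM$, batch $j$ is at step $M$, so its output latency is at least $\mu_j$ by (21).

If $j<n$, batch $j+1$ is at step $0$. By (21) and (19), its output latency is at most
$$\mu_{j+1}\Big(\frac{q+z}{W_{j+1}}\Big)^p<\frac{\mu_{j+1}}{W_{j+1}^2}=\mu_j.$$
Waiting option $j+1$ is then strictly cheaper, and option $j$ receives zero flow.

If $j=n$, the waiting option has price at least $q\mu_n\ge\lambda H$. This exceeds the prices at step $0$ of the group's own script. No script option has expired, so starting the script is both feasible and optimal. We have thus defined a run.

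*Step 4: Comparison.* The final cost of the run is at least the cost of the cells at depth $0$, which is bounded below by a positive constant.

For comparison, put every group at depth less than $D$ on its first waiting option. Put every engine at depth $D$ at step $0$ of its script. No script option then loads an output link.

A group of scale $\lambda$ at depth less than $D$ costs at most $q\mu_1\lesssim\lambda W_0^{-2^n}$. An engine at depth $D$ costs $O(\lambda)$. The total is $O(W_0^{-2^n}+2^{-D})=O(2^{-2^n})$.

Finally, $U$ can be chosen independently of $n$. Give the two cell links of each engine and the output link of its batch three consecutive windows, starting just after the end of its script. Every option that loads one of these links has expired by then, and its group was released at most $(n+1)M$ steps before that script ends. The scheme therefore fits whenever $T\ge(n+1)M+6U+4$. Take the largest such $n$ and apply Lemma 2. ∎

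*Restoring the terms of order $1/K$:* In each construction, fix the finite scheme and its charges before choosing $K$. The omitted terms tend to zero uniformly over all states as $K\to\infty$.

The interior cell responses persist and converge, by the implicit function theorem applied to (6). The waiting groups play an equilibrium for the exact prices (3). Every other comparison above is strict, uniformly over the choices of the waiting groups. All runs and cost estimates therefore hold for sufficiently large admissible $K$. The horizon is unaffected. In the Wardrop model no term was omitted, and Proposition 4 allows $K=1$. ∎

*Proof of the uniqueness claim in Remark 3:* Let $\theta=1$ and $z\ge z_p$, which includes $p=1$. On a road with $k_e>0$, the form (13) is positive whenever $\sigma>0$ and $\dot y\ne0$. Indeed, summing the components of $\dot y+\frac12\dot\sigma h=0$ gives $\dot\sigma=0$, and then $\dot y=0$.

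Two equilibria with the same past therefore agree, agent by agent, on all such roads. In Propositions 4 and 5, every route contains such a road that no other route of its agent uses. Uniqueness follows by induction on time.

In the Wardrop model, monotonicity makes the equilibrium latencies unique. With $K=1$, each agent with a remaining choice has a unique cheapest available route at these latencies. The same induction applies. ∎

### C. Proofs of Section VI

*Proof of Theorem 2:* Since $F_i\ge(1-\gamma)\ell$, the function (7) is convex in $w$. It is also jointly continuous in $(w,y^t)$. Kakutani's fixed point theorem gives a solution of step 1.

Let $f(x)=\gamma x_++(1-\gamma)x$. This function is nondecreasing, subadditive and positively homogeneous. For an agent with $t_i<t$, compare $y_i^t$ with $w=y_i^{t-1}$ in (7) and use $F_i\ge\ell$. This gives
$$\langle\ell(\sigma^t),f(y_i^t-y_i^{t-1})\rangle\le0.$$
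For the agents released at time $t$, the same expressions sum to at most $A_t$. By subadditivity, $\langle\ell(\sigma^t),f(\sigma^t-\sigma^{t-1})\rangle\le A_t$.

Put $\Psi_r(\sigma)=\int_0^\sigma\ell_r$. Convexity gives $\Psi_r(\sigma_r^t)-\Psi_r(\sigma_r^{t-1})\le\ell_r(\sigma_r^t)(\sigma_r^t-\sigma_r^{t-1})$. Hence
$$\sum_rf\big(\Psi_r(\sigma_r^t)-\Psi_r(\sigma_r^{t-1})\big)\le A_t.$$
Sum over $t$. The positive increments of $\Psi_r(\sigma_r^t)$ add up to at least $\Psi_r(\hat\sigma_r)$, so
$$\gamma\sum_r\Psi_r(\hat\sigma_r)+(1-\gamma)\sum_r\Psi_r(\sigma_r^\infty)\le A.$$
By (8), $C(\sigma^\infty)\le(p+1)A$ and $E\le p(p+1)A/\gamma$. Each agent satisfies (2) at its release time, so Lemma 1 gives $A\lesssim\gamma^{-p}\,\mathrm{OPT}$. ∎

## References

[1] E. Benenati and S. Grammatico, "Probabilistic game-theoretic traffic routing," arXiv:2303.03295, 2023.

[2] T. Tatarenko and A. Bemporad, "Stability filters for receding-horizon games," arXiv:2611.02953, 2026.

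[3] G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[4] E. Altman, T. Başar, T. Jiménez, and N. Shimkin, "Competitive routing in networks with polynomial costs," *IEEE Transactions on Automatic Control*, vol. 47, no. 1, 2002.

[5] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[6] T. Roughgarden and É. Tardos, "How bad is selfish routing?," *Journal of the ACM*, vol. 49, no. 2, 2002.

[7] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *Journal of Economic Theory*, vol. 156, 2015.

[8] T. Harks and L. A. Végh, "Nonadaptive selfish routing with online demands," in *Combinatorial and Algorithmic Aspects of Networking*, Springer, 2007.

[9] T. Harks, S. Heinz, and M. E. Pfetsch, "Competitive online multicommodity routing," *Theory of Computing Systems*, vol. 45, 2009.

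[10] N. Bansal, T. Kimbrel, and K. Pruhs, "Speed scaling to manage energy and temperature," *Journal of the ACM*, vol. 54, no. 1, 2007.

[11] L. Graf and T. Harks, "The price of anarchy for instantaneous dynamic equilibria," arXiv:2007.07794, 2020.

[12] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[13] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*. American Mathematical Society, 1989.

[14] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, 1936.

[15] X. Chen, D. Paparas, and M. Yannakakis, "The complexity of non-monotone markets," *Journal of the ACM*, vol. 64, no. 3, 2017.

[16] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.
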